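# Dual-Primal Isogeometric Tearing and Interconnecting Solvers for two-dimensional multipatch geometries with no lower bound on the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polylogarithmic bounds for the dual-primal isogeometric tearing and interconnecting (IETI-DP) method require geometrical mappings with uniformly invertible Jacobians. We remove this requirement for diffusion problems on planar multipatch domains and multipatch surfaces, discretized by matching splines of fixed degree on quasi-uniform knots. The mappings may be arbitrarily distorted, have collapsed sides, and be singular at points or along curves. The diffusion coefficient may jump by any amount across algebraic curves that the mesh does not resolve. We use a variant of IETI-DP with a vertex-centred block scaling and adaptively selected primal variables. A bounded number of primal variables per edge gives the condition number bound $C(1+\log(H/h))^2$, and $O(1+\log(H/h))$ of them give a bounded condition number. Besides the degree and the quasi-uniformity, the constants depend only on the algebraic complexity of the data, the ratio of the NURBS weights, the vertex valence and the shape of the physical patches. An example with one singular corner shows that some modification of the method is needed: with the classical primal variables and scalings, and suitable patchwise constant coefficients, the largest eigenvalue grows at least like a power of $H/h$.

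## 1 Introduction

Isogeometric analysis (IgA) [1] discretizes a partial differential equation with the splines that describe its domain. Realistic domains consist of many patches, each with its own geometrical mapping $G^{(k)}$. The IETI-DP method [2] uses these patches as subdomains. It has essentially the same spectrum as the corresponding BDDC preconditioner [3].

Building on [4], Hofer and Langer [5] proved the bound $C(1+\log^2(H/h))$ for planar domains with a different mapping on each patch. Schneckenleitner and Takacs [6] made the dependence on the spline degree explicit. The theory has also been extended to discontinuous Galerkin couplings [7] and to adaptively refined configurations [8].

To our knowledge, all these estimates depend on a bound for $(\nabla G^{(k)})^{-1}$, see, e.g., Assumption 1 in [6]. Such a bound is a property of the parametrization, and even simple shapes often come without it. Triangular and polar patches, a disc described by one patch, and patches with repeated control points are all singular. The discretization on singular patches is studied in [9,10].

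Adaptive choices of the primal variables [11,12,13] guarantee a prescribed condition number for any geometry. However, they give no a priori bound for the size of the coarse problem on such patches. Bounds for the size of spectral coarse spaces are known for high-contrast inclusions resolved by a shape-regular mesh [14]. For unfitted meshes, standard BDDC can break down [15].

We show that, in two parametric dimensions, the regularity of the mappings can be replaced by a bound on their *algebraic complexity*.

* Theorem 1 treats IETI-DP with scaling blocks centred at the vertices and with adaptive primal variables. Under Assumptions 1–4 below, which contain no lower bound on the Jacobian, $O(j)$ primal variables per edge give
$$\kappa\le C\bigl(1+j^{-1}\log(H/h)\bigr)^2\qquad\text{for every } j\ge1 .$$
* Theorem 3 gives lower bounds for the classical method on three bilinear patches with one singular corner. With coefficient scaling, the largest eigenvalue is at least $cH/h$ even for the Poisson equation. For suitable coefficient jumps, no diagonal scaling is quasi-optimal with fewer than $c(H/h)^{1/3}$ primal variables. For other jumps, no edgewise scaling, including deluxe scaling, is quasi-optimal with vertex values and edge averages.

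The method is assembled from known ideas. The scaling is of deluxe type [16,17], written with the weighted pseudo-inverse of the jump operator from [18]. Blocks around vertices occur in Smith's vertex space method [19], and the selection by local eigenproblems follows [11,12]. The new part is the bound on the number of selected variables. Its proof uses an elementary case of Yomdin's quantitative Sard theorem [20] to find curves along which a spline can be cut. Cutting is obstructed by the locking of anisotropic problems on non-aligned meshes [21]. We show that the same locking makes the spline nearly polynomial across the curve, so that boundedly many constraints remove the obstruction.

Our model problem is to find $u$ with
$$-\operatorname{div}(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \alpha\,\partial_n u=g_N\ \text{ on }\Gamma_N. \tag{1}$$
Here $\Omega$ is a connected planar domain or surface in $\mathbb R^3$. In the latter case the differential operators are tangential. The data are bounded, and $\Gamma_D$ is a nonempty union of patch edges. The weak formulation has the bilinear form $a(u,v)=\int_\Omega\alpha\nabla u\cdot\nabla v$.

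Section 2 fixes the setting. Section 3 describes the method and proves the upper bound, and Section 4 comments on the implementation. The lower bounds are proved in Section 5. Section 6 discusses the limits of the results.

## 2 Preliminaries on isogeometric analysis

We fix the spline degree $p\ge1$ and an integer $m\ge2$ that bounds the constants in the assumptions. The symbols $\lesssim$, $\approx$, $O(\cdot)$ and the word "bounded" refer to constants that depend only on $m$ and $p$. We write $\|\cdot\|_D$ for the $L^2(D)$ norm and $\mathbb P_r$ for the polynomials of total degree at most $r$.

### 2.1 Tensor product B-splines

The parameter domain is $Q=[0,1]^2$, with points $z=(x,y)$.

**Assumption 1.** On patch $k$ we use tensor product B-splines $N_i$ of degree $p$ with open knot vectors. Interior knots have multiplicity at most $p$, and all nonempty knot spans have lengths in $[h_k/m,h_k]$.

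Since the physical cells may be arbitrarily distorted, we measure the mesh size in the parameter domain and put $H/h:=\max_k 1/h_k$.

Let $\Pi v=\sum_i\lambda_i(v)N_i$ be the tensor product of the standard local spline projectors [22, Chapters 4 and 12]. The functionals $\lambda_i$ are dual to the B-splines, and $\lambda_i(v)$ depends only on $v$ in $\operatorname{supp}N_i$. The univariate factors are locally bounded in $L^2$ and $L^\infty$.

Let $\widetilde K$ be the support extension of a cell $K$. The factors reproduce constants, so the inverse and Poincaré inequalities in the direction $\iota\in\{x,y\}$ give $\|\partial_\iota\Pi v\|_K\lesssim\|\partial_\iota v\|_{\widetilde K}$. Subtracting an element of $\mathbb P_p$ from $v$, we get
$$\|\partial_\iota(v-\Pi v)\|_K\lesssim\inf_{\pi\in\mathbb P_{p-1}}\|\partial_\iota v-\pi\|_{\widetilde K}\qquad\text{for } v\in H^1(Q). \tag{2}$$
We also use the interpolation inequality on an interval $T$ of length $r$:
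$$r^k\|v^{(k)}\|_T\lesssim\|v\|_T+r^{p+1}\|v^{(p+1)}\|_T,\qquad 0\le k\le p+1. \tag{3}$$

### 2.2 Multipatch geometries

The domain consists of non-overlapping patches $G^{(k)}(Q)$ with diameters $H_k$.

**Assumption 2.** Each $G=G^{(k)}$ is continuous. It is injective, except that up to two sides of $Q$ may be collapsed to points. The square $Q$ is divided into closed axis-parallel rectangles, called *pieces*, with side lengths at least $1/m$. On each piece $G=P/P_0$, where $P$ and $P_0$ are polynomials of degree at most $m$ and $1\le P_0\le m$.

The images of the corners of $Q$ are the *vertices*, and the images of the non-collapsed sides are the *edges*. Each patch has two to four vertices. By injectivity, the area element $J=|G_x\wedge G_y|$ does not vanish identically on any piece. We assume nothing else about $J$.

**Assumption 3.** On each piece there is a nonzero polynomial $P_\alpha$ of degree at most $m$ with the following property. On each connected component of $\{P_\alpha\ne0\}$ in the interior of the piece, $\alpha\circ G$ is positive and varies by at most a factor $m$.

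The values on different components or patches are unrelated. In particular, a trimmed part of a patch may be modelled by an arbitrarily small positive coefficient.

**Assumption 4.**

(i) Patches meet in whole edges and vertices. An edge belongs to at most two patches, which have the same parametrization and knots on it, up to orientation. A vertex belongs to at most $m$ patches.

(ii) The interior of each edge $\mathcal E$ contains closed arcs $\mathcal E''\subset\mathcal E'$, and there is a unit vector $\mathbf e_{\mathcal E}$ such that $X\mapsto\mathbf e_{\mathcal E}\cdot X$ is injective on $\mathcal E'$. If $\mathcal E$ belongs to patch $k$, then the interval $\mathbf e_{\mathcal E}\cdot\mathcal E''$ has length at least $H_k/m$.

(iii) Two boundary points of patch $k$ at distance less than $H_k/m$ either lie in the same arc $\mathcal E'$, or are joined by a boundary arc that meets no $\mathcal E''$.

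Conditions (ii) and (iii) concern only the physical shape, and they allow cusps. Every fixed geometry satisfies them for some $m$. To see this, take short smooth arcs $\mathcal E'$, take $\mathcal E''$ in their interiors, and apply Lebesgue's covering lemma.

### 2.3 Isogeometric discretization

We identify a function on a patch with its pull-back to $Q$. Its energy is
$$|u|_a^2=\int_Q(\alpha\circ G)\,\frac{|u_xG_y-u_yG_x|^2}{J}\,dx\,dy, \tag{4}$$
and $|u|_{a,D}^2$ denotes the integral over $D\subset Q$.

The space $V_h^{(k)}$ consists of the splines of finite energy that are constant on collapsed sides and vanish on Dirichlet sides. The space $V_h$ consists of the continuous functions whose restrictions to the patches lie in $V_h^{(k)}$. We solve the Galerkin equations for (1) in $V_h$.

### 2.4 Semialgebraic sets

A set has *bounded complexity* if it is described by a bounded number of polynomial equations and inequalities of bounded degree. The coefficients are arbitrary real numbers. A function has bounded complexity if its graph has. We use the following standard facts [23, Chapters 2, 3 and 7].

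* Boolean operations and projections preserve bounded complexity.
* A set of bounded complexity and dimension at most one is a disjoint union of boundedly many points and open $C^1$ arcs. The partition can be made compatible with boundedly many further sets of bounded complexity.
* Outside boundedly many points, a function of one variable of bounded complexity is $C^1$ and monotone on each of boundedly many intervals. In particular, curves of bounded complexity in $Q$ have bounded length.

## 3 The IETI-DP method and its analysis

### 3.1 Local spaces and jump operator

The *interface coefficients* of $u\in V_h^{(k)}$ are its values at the vertices of the patch and its remaining B-spline coefficients on shared edges. They form the space $W^{(k)}$. We identify an element of $W^{(k)}$ with its extension of least energy in $V_h^{(k)}$. This energy defines the local Schur complement, and for a tuple $w=(w^{(k)})$ we put $|w|_S^2=\sum_k|w^{(k)}|_a^2$.

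Let $W$ be the space of tuples that are continuous at the vertices. The jump operator $B$ takes the differences of the other matching coefficients. Its kernel in $W$ is $\widehat W$, and $\widehat S$ is the Schur complement on $\widehat W$.

On every edge we choose a *cut point* $X_{\mathcal E}\in\mathcal E''$. The cut points divide the boundary of each patch into open arcs, one around each vertex. We assign every interface coefficient to a vertex:

* A vertex value is assigned to its own vertex.
* A coefficient on $\mathcal E$ is assigned to the end point of $\mathcal E$ on whose side of $X_{\mathcal E}$ the trace of its B-spline is supported.
* If this support contains $X_{\mathcal E}$, we take either end point, the same for both patches.

The rows of $B$ are grouped accordingly into blocks $B_{\mathcal V}$. The block of a vertex $\mathcal V$ thus consists of all half-edges that meet at $\mathcal V$.

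### 3.2 Intermediate space and primal constraints

Let $W_{\mathcal V}$ be the space of tuples on the patches containing $\mathcal V$ that are continuous at $\mathcal V$. Let $W_{\mathcal V}^0$ be the subspace in which all interface coefficients not assigned to $\mathcal V$ vanish. Extension by zero embeds $W^0_{\mathcal V}$ in $W$. On $Y_{\mathcal V}=B_{\mathcal V}W_{\mathcal V}$ and $Y_{\mathcal V}^0=B_{\mathcal V}W_{\mathcal V}^0$, respectively, we define the quadratic forms
$$\begin{aligned}q_{\mathcal V}(\mu)&=\min\{|w|_S^2:\ w\in W_{\mathcal V},\ B_{\mathcal V}w=\mu\},\\ d_{\mathcal V}(\mu)&=\min\{|w|_S^2:\ w\in W^0_{\mathcal V},\ B_{\mathcal V}w=\mu\}.\end{aligned} \tag{5}$$
Every patch has a second vertex, so $|\cdot|_S$ is a norm on $W^0_{\mathcal V}$. Hence $d_{\mathcal V}$ is positive definite, and its minimizer $L_{\mathcal V}\mu$ is unique and linear in $\mu$.

Let $\tau\ge1$ be a tolerance. With the associated bilinear forms, consider the eigenproblem
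$$q_{\mathcal V}(\mu,\mu')=\nu\,d_{\mathcal V}(\mu,\mu')\quad\text{for all }\mu'\in Y^0_{\mathcal V} \tag{6}$$
in $Y_{\mathcal V}^0$. Let $Y^\tau_{\mathcal V}$ be the span of the eigenvectors with $\nu\ge1/\tau$, and put $n_{\mathcal V}=\dim Y_{\mathcal V}-\dim Y^\tau_{\mathcal V}$.

Choose $n_{\mathcal V}$ linear functionals whose common kernel in $Y_{\mathcal V}$ is $Y^\tau_{\mathcal V}$. Each is a sum, over the half-edges at $\mathcal V$, of weighted sums of coefficients. We make all these weighted sums primal variables, in addition to the vertex values. An edge with end points $\mathcal V$ and $\mathcal V'$ receives at most $n_{\mathcal V}+n_{\mathcal V'}$ of them.

The intermediate space $\widetilde W\subset W$ consists of the tuples whose primal variables are continuous. By construction,
$$B_{\mathcal V}w\in Y^0_{\mathcal V}\quad\text{and}\quad d_{\mathcal V}(B_{\mathcal V}w)\le\tau\,q_{\mathcal V}(B_{\mathcal V}w)\qquad\text{for all } w\in\widetilde W. \tag{7}$$

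### 3.3 Preconditioning

Let $\widetilde S$ be the Schur complement on $\widetilde W$, and let $\widetilde B:\widetilde W\to Y:=B\widetilde W$ be the restriction of $B$. The Lagrange multipliers lie in $Y^*$. The IETI-DP operator and the scaled Dirichlet preconditioner are
$$F=\widetilde B\widetilde S^{-1}\widetilde B^T,\qquad M_{sD}^{-1}=B_D\widetilde SB_D^T,\qquad B_D^T\mu=\sum_{\mathcal V}L_{\mathcal V}\mu_{\mathcal V}. \tag{8}$$
We have $BB_D^T\mu=\mu$. Thus $B_D^T$ maps $Y$ into $\widetilde W$, and $P_D=B_D^T\widetilde B$ is a projection. With $E_D=I-P_D$, the BDDC preconditioner is $M_{BDDC}^{-1}=E_D\widetilde S^{-1}E_D^T$.

The following estimate is the usual one for adaptive methods.

**Proposition 1.** *For any cut points and any $\tau\ge1$, the operator $\widetilde S$ is positive definite. The eigenvalues of $M_{sD}^{-1}F$ and of $M_{BDDC}^{-1}\widehat S$ lie in $[1,16\tau]$.*

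*Proof.* A patch has at most four vertices. Hence (7) gives
$$|P_Dw|_S^2\le4\sum_{\mathcal V}d_{\mathcal V}(B_{\mathcal V}w)\le4\tau\sum_{\mathcal V}q_{\mathcal V}(B_{\mathcal V}w)\le16\tau|w|_S^2 .$$
If $|w|_S=0$, this shows $Bw=0$. Then $w$ is continuous and patchwise constant, and so $w=0$.

For $\mu\in Y$, we have
$$\langle F^{-1}\mu,\mu\rangle=\min\{|w|_S^2:w\in\widetilde W,\ Bw=\mu\},\qquad\langle M_{sD}^{-1}\mu,\mu\rangle=|B_D^T\mu|_S^2 .$$
The quotient of the second expression by the first therefore lies in $[1,16\tau]$. The eigenvalues for BDDC lie in $[1,\|E_D\|_S^2]$, see [3], and $\|E_D\|_S=\|P_D\|_S$ unless one of these projections is zero. □

Our main result bounds the number of primal variables.

**Theorem 1.** *Let Assumptions 1–4 hold. There is a constant $C_0=C_0(m,p)$, and there are cut points independent of the mesh and of the values of $\alpha$, with the following property. Let $j\ge1$ be an integer and*
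$$\tau=C_0\bigl(1+j^{-1}\log(H/h)\bigr)^2. \tag{9}$$
*Then every edge carries at most $2mC_0\,j$ primal variables, and*
$$\kappa(M_{sD}^{-1}F)\le16\tau,\qquad\kappa(M_{BDDC}^{-1}\widehat S)\le16\tau .$$
*The cut points can be chosen one edge after another. At each step, at least three quarters of the interval $\mathbf e_{\mathcal E}\cdot\mathcal E''$ is admissible for $\mathbf e_{\mathcal E}\cdot X_{\mathcal E}$.*

For $j=1$ this is the bound of [5], with a bounded number of primal variables per edge. For $j=\lceil1+\log(H/h)\rceil$ the condition number is bounded.

### 3.4 Analysis of the preconditioner

Until the proof of Theorem 1, we work on one patch, drop its index and write $h=h_k$. The energy (4) is invariant under translations and dilations. We may therefore assume $H_k=1$ and $|G|\le1$. By Markov's inequality, the derivatives of $G$ up to order $p+2$ are then bounded on each piece.

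#### General results

We cut along a bounded number of level sets $\{\phi=c\}\subset Q$, where $\phi=\mathbf e\cdot G$ for various unit vectors $\mathbf e$. They are chosen one after another. When $\mathbf e$ is given and $c$ is to be chosen, let $\Sigma\subset Q$ be the union of

* the boundaries of the pieces and the level sets chosen earlier;
* in each piece, the zero sets of $P_\alpha$ and of $P_0^2(\phi_x\pm\phi_y)$;
* in each piece, the zero sets of the polynomials
$$P_0^8J^2,\qquad P_0^2\phi_x,\qquad P_0^2\phi_y \tag{10}$$
and of their first partial derivatives.

Polynomials that vanish identically are left out. The set $\Sigma$ is closed and has bounded complexity. It has dimension one, since the earlier level sets are curves by Lemma 2 below.

**Lemma 1.** *Let $R$ be one of the polynomials (10), and let $d=\operatorname{dist}(z,\Sigma)>0$. On the disc of radius $d/4$ about $z$, we have $|R|\approx|R(z)|$ and $|\partial^\nu R|\lesssim d^{-|\nu|}|R(z)|$.*

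*Proof.* On the axis-parallel square with centre $z$ and side $d$, none of $R$, $R_x$, $R_y$ changes sign. Hence $|R|\le|R(z)|$ on one of its four quadrants. By equivalence of norms on polynomials, $|\partial^\nu R|\lesssim d^{-|\nu|}|R(z)|$ on the whole square. For a point $z'$ of the disc, the corresponding square about $z'$ contains $z$. This gives $|R(z)|\lesssim|R(z')|$. □

**Lemma 2.** *There is $\delta\in(0,1]$, $\delta\approx1$, such that the following holds for all $c$ outside a set of measure at most $1/(8m)$. The set $\mathcal Z=\Sigma\cap\{\phi=c\}$ has boundedly many points, and every $z$ with $\phi(z)=c$ satisfies*
$$|\nabla\phi(z)|\ge\delta,\qquad\operatorname{dist}(z,\Sigma)\ge\delta\min\{1,\operatorname{dist}(z,\mathcal Z)\}. \tag{11}$$
*The gradient may be taken in any piece containing $z$.*

*Proof.* Let $\epsilon>0$. Divide $\Sigma$ into boundedly many points and $C^1$ arcs, each contained in one piece, so that every arc is slow or fast. An arc is *slow* if the derivative of $\phi$ with respect to arc length has modulus at most $\epsilon$ throughout. It is *fast* if this modulus exceeds $\epsilon$ throughout.

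Let $\mathcal A\subset\mathbb R$ be the image under $\phi$ of the points, of the slow arcs, and of the sets $\{|\nabla\phi|\le\epsilon\}$ in the pieces. The slow arcs contribute measure $O(\epsilon)$.

The last sets also contribute $O(\epsilon)$. Indeed, for each value $c$ attained on such a set, let $z(c)$ be the lexicographically smallest point of the set with $\phi=c$. This defines a curve of bounded complexity. Except at finitely many values,
$$1=\frac{d}{dc}\phi(z(c))\le\epsilon|z'(c)| .$$
Integration bounds the measure by $\epsilon$ times the length of the curve.

Since $\mathcal A$ consists of boundedly many intervals and points, its $\epsilon$-neighbourhood has measure $O(\epsilon)$. Fix $\epsilon\approx1$ so that this measure is at most $1/(8m)$, and take $c$ outside the neighbourhood. Then $|\nabla\phi|>\epsilon$ on the level set. Moreover, $\mathcal Z$ consists of at most one point from each fast arc.

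Let $\phi(z)=c$, let $z'\in\Sigma$ be nearest to $z$, and put $r=|z-z'|$. Let $L\lesssim1$ be a Lipschitz constant of $\phi$. If $Lr\ge\epsilon$, there is nothing to prove. Otherwise no point of $\mathcal A$ lies in the closed interval between $c$ and $\phi(z')$. Hence $z'$ lies on a fast arc, and this arc reaches the level $c$ within length $Lr/\epsilon$. Therefore $\operatorname{dist}(z,\mathcal Z)\le(1+L/\epsilon)r$. □

We call such levels $c$ *admissible*, and we choose the level sets in two steps.

1. For each edge we take $\mathbf e=\mathbf e_{\mathcal E}$ and a level in $\mathbf e_{\mathcal E}\cdot\mathcal E''$ that is admissible for the adjacent patches. This defines $X_{\mathcal E}$. By Assumption 4(ii), each of the at most two patches excludes at most one eighth of the interval.
2. For each patch and each Cartesian unit vector, we divide $[-2,2]$ into intervals of length $1/(4m)$ and take one admissible level in each.

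Let $\mathcal C\subset Q$ be the union of all level sets chosen for the patch. From now on, $\mathcal Z$ is the union of the associated finite sets.

**Lemma 3.** *Let $0<L_0\le1$. The set $\mathcal C$ is a union of $O(1/L_0)$ points and pairwise disjoint open arcs, each contained in one level set $\{\phi=c\}$. Up to an exchange of $x$ and $y$, each arc is a graph*
$$\gamma(s)=(\xi(s),s),\qquad s_-<s<s_+\le s_-+L_0,$$
*on which $|\phi_y|\le|\phi_x|$. With $\ell(s)=\min\{s-s_-,s_+-s\}$ and the set $\Sigma$ of its level,*
$$\operatorname{dist}(\gamma(s),\Sigma)\ge\delta\ell(s),\qquad\operatorname{dist}(\gamma(s),\mathcal C\setminus\gamma)\ge\delta\ell(s)/2. \tag{12}$$

*Proof.* Remove $\mathcal Z$ from a level set and divide the rest into boundedly many points and arcs. On an arc, $\phi_x\pm\phi_y$ do not change sign, so we may assume $|\phi_y|\le|\phi_x|$. By (11), the arc is a graph over $y$ with $|\xi'|\le1$.

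Subdivide it at the ordinates of all points of $\mathcal Z$, and further until $s_+-s_-\le L_0$. Then $\operatorname{dist}(\gamma(s),\mathcal Z)\ge\ell(s)$, and (11) gives the first inequality. This also bounds the distance to the earlier level sets.

If a point of a later level set has distance $r$ from $\gamma(s)$, then (11) for that level gives $r\ge\delta\min\{1,\ell(s)-r\}$. Hence $r\ge\delta\ell(s)/2$.

Finally, let $(x',y')$ lie on the same level set, at distance less than $\delta\ell(s)/2$ from $\gamma(s)$. Both $(x',y')$ and $\gamma(y')$ lie in the disc of radius $\delta\ell(s)$ about $\gamma(s)$. Since $\phi_x\ne0$ there, they coincide. □

We will fix $L_0$ last. The constants in the inequalities below do not depend on it.

#### Cutting along an arc

Fix an arc $\gamma$ and introduce the coordinates $s=y$ and $t=\phi-c$. By Lemma 1, $|\phi_x|\approx1$ on the discs of radius $\delta\ell(s)/4$ about $\gamma(s)$. For a small $\delta_1\approx1$, the set
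$$\mathcal S=\{(s,t):s_-<s<s_+,\ |t|<\delta_1\ell(s)\}$$
is therefore diffeomorphic to a neighbourhood of $\gamma$ inside these discs. We identify the two sets. By (12), $\mathcal S$ meets neither $\Sigma$ nor $\mathcal C\setminus\gamma$. The change of coordinates and its inverse have bounded derivatives up to order $p+2$, and
$$\partial_t=\phi_x^{-1}\partial_x,\qquad\partial_s=\partial_y-b\,\partial_x,\qquad b:=\phi_y/\phi_x .$$

By Assumption 3, $\alpha$ is comparable to a constant on $\mathcal S$. This constant cancels in the resulting energy estimate, so we normalize it to one.

We have $\mathbf e\cdot G_t=1$, $\mathbf e\cdot G_s=0$ and $|G_t|\lesssim1$. It follows that
$$|u_sG_t-u_tG_s|\approx|u_s|+|u_t||G_s|,\qquad |G_s|\approx|G_s\wedge G_t|\approx J .$$
Consequently,
$$|u|_{a,D}^2\approx\int_D\bigl(J^{-1}u_s^2+J\,u_t^2\bigr)\qquad\text{for } D\subset\mathcal S. \tag{13}$$

Let $(s_i)_{i\in\mathbb Z}$ be the increasing sequence in which $s_0$ is the midpoint of $(s_-,s_+)$ and $\ell_i:=\ell(s_i)=2^{-|i|}\ell_0$. Put
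$$I_i=(s_{i-2},s_{i+2}),\qquad\omega_i=J(\gamma(s_i))\lesssim1,\qquad\sigma_i=|b(\gamma(s_i))|\le1 .$$
Then $\ell_i\le|I_i|\lesssim\ell_i$, and $\ell\ge\ell_i/4$ on $I_i$. We apply Lemma 1 along a bounded chain of discs. On the part of $\mathcal S$ over $I_i$, this shows that $b$ does not change sign and
$$J\approx\omega_i,\qquad|b|\approx\sigma_i,\qquad|\partial^\nu b|\lesssim\sigma_i\ell_i^{-|\nu|}\quad(|\nu|\le p). \tag{14}$$

Let $\delta_2$ be a small constant and $\Lambda\ge8(p+1)$ a large one. For $i\in\mathcal I:=\{i:\ell_i\ge\Lambda^2h\}$, define
$$\eta_i=\max\bigl\{\Lambda h,\ \delta_2\omega_i\ell_i,\ (\sigma_i\ell_ih^p)^{1/(p+1)}\bigr\},\qquad\Delta_i=I_i\times(-\eta_i,\eta_i). \tag{15}$$
The second term is the width that (13) suggests for a box of length $\ell_i$. The third term accounts for locking. The first and third terms are at most $\ell_i/\Lambda$. The boxes $\Delta_i$ have bounded overlap, and consecutive boxes and their intersection have comparable dimensions.

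Let $(\psi_i)_{i\in\mathbb Z}$ be a smooth partition of unity on $(s_-,s_+)$ with $\operatorname{supp}\psi_i\subset[s_{i-1},s_{i+1}]$ and $|\psi_i^{(k)}|\lesssim\ell_i^{-k}$. Let $\chi$ be smooth, equal to one on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put
$$\theta_i=\psi_i(s)\,\chi(t/\eta_i).$$
For $\delta_2$ small and $\Lambda$ large, both depending only on $m$ and $p$, we have:

* **(P1)** $\overline{\Delta_i}\subset\mathcal S$, and $h\le\eta_i\le\ell_i\le L_0$.
* **(P2)** Every point within distance $4(p+1)h$ of $\operatorname{supp}\theta_i$ lies in $\Delta_i$.
* **(P3)** If $\ell(s)\ge3\Lambda^2h$, then $\sum_{i\in\mathcal I}\theta_i=1$ within distance $4(p+1)h$ of $\gamma(s)$.

In the next two lemmas we drop the index $i$. If $\sigma\ell>\Lambda h$, a *slab* is a set $\Delta'=I'\times(-\eta,\eta)$, where $I'\subset I$ is an interval of length $\Lambda h/\sigma$. We can cover $\Delta$ by slabs with bounded overlap, so that every support extension $\widetilde K\subset\Delta$ lies in one of them.

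The following lemma is the key step. It says that the derivative of a spline along an oblique family of curves controls $p+1$ derivatives across the family.

**Lemma 4.** *Let $\Lambda$ be large enough and $L_0$ small enough. For every spline $u$ and every slab $\Delta'$ there is a smooth function $U$ of $t$ alone such that*
$$\|u-U\|_{\Delta'}\lesssim\frac h\sigma\|u_s\|_{\Delta'}, \tag{16}$$
$$\|U^{(p+1)}\|_{\Delta'}\lesssim\frac1{\sigma h^p}\|u_s\|_{\Delta'}+\eta^{-p}\|u\|_{\Delta'}. \tag{17}$$

*Proof.* Cover $T=(-\eta,\eta)$ by subintervals $T_\nu$ of equal length $\approx h$, with consecutive ones overlapping by half. Take them so short that each horizontal segment $\{s\}\times T_\nu$ has length less than $h/(2m)$ in the variable $x$.

At fixed $t$ we have $\partial x/\partial s=-b$. By (14), a point of the segment moves by at least $c\Lambda h$ as $s$ runs through $I'$, with $c$ independent of $\Lambda$. For large $\Lambda$ it thus passes the midpoint of a knot span at some $s=s^\nu$. At that moment the whole segment lies in this span.

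Put $u_\nu=u(s^\nu,\cdot)$. On $T_\nu$ we have $(\phi_x\partial_t)^{p+1}u_\nu=\partial_x^{p+1}u=0$, and hence
$$|u_\nu^{(p+1)}|\lesssim\sum_{k\le p}|u_\nu^{(k)}|\qquad\text{on }T_\nu. \tag{18}$$

Let $(\varphi_\nu)$ be a smooth partition of unity on $T$, subordinate to $(T_\nu)$, with $|\varphi_\nu^{(k)}|\lesssim h^{-k}$. Define
$$U=\sum_\nu\varphi_\nu u_\nu,\qquad\varepsilon=|I'|^{1/2}\|u_s\|_{\Delta'},\qquad\Theta=h^{-p-1}\varepsilon+\Bigl(\sum_\nu\|u_\nu^{(p+1)}\|_{T_\nu}^2\Bigr)^{1/2}.$$
For all $s,s'\in I'$ we have $\|u(s,\cdot)-u(s',\cdot)\|_{T_\nu}\le|I'|^{1/2}\|u_s\|_{I'\times T_\nu}$. Therefore
$$\|U-u(s,\cdot)\|_T\lesssim\varepsilon\qquad\text{for every } s\in I',$$
and integration over $I'$ gives (16).

On $T_\nu$ we have $U-u_\nu=\sum_{\nu'=\nu\pm1}\varphi_{\nu'}(u_{\nu'}-u_\nu)$. Applying (3) to $u_{\nu'}-u_\nu$ on the overlaps yields
$$\Bigl(\sum_\nu\|(U-u_\nu)^{(k)}\|_{T_\nu}^2\Bigr)^{1/2}\lesssim h^{p+1-k}\Theta,\qquad0\le k\le p+1 .$$
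In particular, $\|U^{(p+1)}\|_T\lesssim\Theta$. Now we use (18), and then (3) on $T$:
$$\Theta\lesssim h^{-p-1}\varepsilon+\sum_{k\le p}\|U^{(k)}\|_T+h\Theta\lesssim h^{-p-1}\varepsilon+\eta^{-p}\|U\|_T+\eta\Theta .$$
Since $\eta\le L_0$, the last term can be absorbed. Thus
$$\|U^{(p+1)}\|_T\lesssim h^{-p-1}\varepsilon+\eta^{-p}\|u(s,\cdot)\|_T\qquad\text{for every } s\in I' .$$
Taking the $L^2(I')$ norm gives (17). □

For a spline $u$ we introduce the numbers
$$E_i=|u|_{a,\Delta_i},\qquad A_i=\omega_i^{-1/2}\ell_i^{-1}\|u\|_{\Delta_i}.$$

**Lemma 5.** *Every B-spline that occurs in $\Pi(\theta_iu)$ is supported in $\Delta_i$, and*
$$|\Pi(\theta_iu)|_a\lesssim E_i+A_i .$$

*Proof.* The first claim follows from (P2). Put $g=\theta u$ and $v=\Pi g$. Let $\mathcal K$ be the set of cells $K$ for which $\widetilde K$ meets $\operatorname{supp}\theta$. These $\widetilde K$ lie in $\Delta$, and $g$ and $v$ vanish on all other cells. Norms without subscript are taken over $\Delta$.

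By (2), $\|v_t\|\lesssim\|g_x\|\lesssim\|u_t\|+\eta^{-1}\|u\|$. Since $\eta\gtrsim\omega\ell$, we obtain $\omega^{1/2}\|v_t\|\lesssim E+A$. By (13), it remains to prove $\|v_s\|\lesssim\|u_s\|+\ell^{-1}\|u\|$.

The function $g_s$ satisfies this bound. We have
$$v_s=g_s+(v-g)_y-b\,(v-g)_x,\qquad g_y=g_s+bg_x .$$
Write $\operatorname{err}(\zeta)^2=\sum_{K\in\mathcal K}\inf_{\pi\in\mathbb P_{p-1}}\|\zeta-\pi\|_{\widetilde K}^2$. In view of (2), it suffices to show
$$\operatorname{err}(bg_x)+\sigma\operatorname{err}(g_x)\lesssim\|u_s\|+\ell^{-1}\|u\|. \tag{19}$$

If $\sigma\ell\le\Lambda h$, the inverse inequality bounds the left-hand side by $C\sigma h^{-1}\|u\|\lesssim\ell^{-1}\|u\|$.

Otherwise consider the cells $K\in\mathcal K$ with $\widetilde K$ in a fixed slab $\Delta'$. Write $u=U+r$ with $U$ from Lemma 4, and put
$$\mathcal N=\|U^{(p+1)}\|_{\Delta'}+\eta^{-p-1}\|U\|_{\Delta'} .$$
By (3), $\|U^{(k)}\|_{\Delta'}\lesssim\eta^{p+1-k}\mathcal N$. The derivatives of order $k$ of $\theta$ and of $b/\sigma$ are $O(\eta^{-k})$. By the Bramble–Hilbert lemma, the part $\theta U$ of $g$ contributes at most $C\sigma h^p\mathcal N$ to (19).

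Inside each cell, $\partial_x^{p+1}r=-\partial_x^{p+1}U$. So (3) gives, on each cell $K'\subset\widetilde K$,
$$\|r_x\|_{K'}\lesssim h^{-1}\|r\|_{K'}+h^p\|\partial_x^{p+1}U\|_{K'} .$$
Hence the part $\theta r$ contributes at most $C(\sigma h^{-1}\|r\|_{\Delta'}+\sigma h^p\mathcal N)$.

By (16), (17) and $h\le\eta\le1$,
$$\sigma h^{-1}\|r\|_{\Delta'}+\sigma h^p\mathcal N\lesssim\|u_s\|_{\Delta'}+\sigma h^p\eta^{-p-1}\|u\|_{\Delta'} .$$
Finally, $\sigma h^p\eta^{-p-1}\le\ell^{-1}$ by (15). Summing the squares over the slabs proves (19). □

The terms $A_i$ are controlled by a Hardy inequality, which holds on a subspace of small codimension.

**Lemma 6.** *Let $L_0$ be small enough. For every integer $j\ge1$ there are $O(j)$ homogeneous linear conditions on the spline $u$ under which*
$$\sum_{i\in\mathcal I}A_i^2\lesssim\bigl(1+j^{-1}\log(1/h)\bigr)^2\sum_{i\in\mathcal I}E_i^2 .$$

*Proof.* Put
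$$\beta_{i,k}=\Bigl(\frac{\eta_i^{2k+1}}{\omega_i\ell_i}\Bigr)^{1/2},\qquad0\le k\le p .$$
These numbers and the three terms in (15) are the values at $s_i$ of functions of $s$ of bounded complexity. The mesh size enters only as a coefficient. Moreover, $\mathcal I$ has $O(1+\log(1/h))$ elements.

We can therefore divide $\mathcal I$ into $O(j)$ runs of consecutive indices with three properties:

* Each run has $O(1+j^{-1}\log(1/h))$ elements.
* The same term attains the maximum in (15) throughout a run.
* Each sequence $\beta_{\cdot,k}$ is monotone on each run.

By the Cauchy–Schwarz inequality, it suffices to prove
$$\max_iA_i\lesssim\sum_iE_i \tag{20}$$
on each run, under boundedly many conditions.

Let $i_k$ be the end of the run at which $\beta_{\cdot,k}$ is largest. For elements $c_i$ of a normed space, monotonicity and telescoping give
$$\beta_{i,k}\|c_i\|\lesssim\beta_{i_k,k}\|c_{i_k}\|+\sum_l\beta_{l,k}\|c_l-c_{l+1}\|, \tag{21}$$
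where $l$ and $l+1$ range over the run. Let $\bar u_i(t)$ be the mean of $u(\cdot,t)$ over $I_i$. Then
$$\|u-\bar u_i\|_{\Delta_i}\lesssim\ell_i\|u_s\|_{\Delta_i}\lesssim\omega_i^{1/2}\ell_iE_i. \tag{22}$$

*Case 1: $\eta_i=\eta=\Lambda h$ on the run.* Take $c_i=\bar u_i$ with the norm $\|c\|=\eta^{-1/2}\|c\|_{(-\eta,\eta)}$. By (22),
$$A_i\lesssim E_i+\beta_{i,0}\|c_i\|,\qquad\beta_{i,0}\|c_i-c_{i+1}\|\lesssim E_i+E_{i+1}.$$
We require $u(s_{i_0},t)=0$ for $|t|<\eta$. This segment meets boundedly many cells, so these are boundedly many conditions. They imply $\beta_{i_0,0}\|c_{i_0}\|\lesssim E_{i_0}$, and (21) gives (20).

*Case 2: the second or third term attains the maximum.* Let $\pi_i(t)=\sum_{k\le p}c_{i,k}t^k$ be the $L^2(\Delta_i)$ projection of $u$ onto the polynomials in $t$ of degree at most $p$. We claim that
$$r_i:=\omega_i^{-1/2}\ell_i^{-1}\|u-\pi_i\|_{\Delta_i}\lesssim E_i+\eta_iA_i. \tag{23}$$
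Let $\mathcal P$ denote the same projection, applied for each fixed $s$. Since $\pi_i=\mathcal P\bar u_i$, by (22) it is enough to estimate $u-\mathcal Pu$.

If $\eta_i=\delta_2\omega_i\ell_i$, then $\|u-\mathcal Pu\|_{\Delta_i}\lesssim\eta_i\|u_t\|_{\Delta_i}\lesssim\omega_i^{1/2}\ell_iE_i$.

If $\eta_i^{p+1}=\sigma_i\ell_ih^p$, then $\eta_i\ge\Lambda h$ implies $\sigma_i\ell_i>\Lambda h$. On each slab, Lemma 4 gives
$$\|u-\mathcal Pu\|_{\Delta'}\lesssim\|u-U\|_{\Delta'}+\eta_i^{p+1}\|U^{(p+1)}\|_{\Delta'}\lesssim\ell_i\|u_s\|_{\Delta'}+\eta_i\|u\|_{\Delta'} .$$
This proves (23) in both situations.

Equivalence of norms on polynomials, on $\Delta_i$ and on $\Delta_i\cap\Delta_{i+1}$, gives
$$A_i\lesssim r_i+\sum_k\beta_{i,k}|c_{i,k}|,\qquad\beta_{i,k}|c_{i,k}-c_{i+1,k}|\lesssim r_i+r_{i+1}.$$
We impose the $p+1$ conditions $c_{i_k,k}=0$. Then (21) and (23) yield
$$\max_iA_i\lesssim\sum_ir_i\lesssim\sum_iE_i+\Bigl(\sum_i\eta_i\Bigr)\max_iA_i .$$
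Since $\sum_i\eta_i\le\sum_i\ell_i\le2L_0$, the last term can be absorbed. This proves (20). □

#### Condition number estimate

We now fix $L_0=L_0(m,p)$ so that Lemmas 4–6 hold. The number of arcs in Lemma 3 is then bounded. The next theorem takes the place of the trace, extension and edge estimates of the classical theory.

**Theorem 2.** *Let Assumptions 1–4 hold, and let the cut points be chosen as above. There is $C_0=C_0(m,p)\ge1$ such that, for every patch $k$ and every integer $j\ge1$, some subspace $Z^{(k)}\subset V_h^{(k)}$ of codimension at most $C_0j$ has the following property. For every $u\in Z^{(k)}$ and every vertex $\mathcal V$ of the patch, there is $u_{\mathcal V}\in V_h^{(k)}$ with*
$$|u_{\mathcal V}|_a^2\le C_0\bigl(1+j^{-1}\log(H/h)\bigr)^2|u|_a^2 .$$
*The interface coefficients of $u_{\mathcal V}$ that are assigned to $\mathcal V$ equal those of $u$, and all others vanish.*

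*Proof.* We impose the conditions of Lemma 6 for all arcs. We also require $u$ to vanish within distance $5\Lambda^2h$ of the points in Lemma 3 and of the end points of the arcs. Altogether these are $O(j)$ conditions, and they define $Z^{(k)}$. For $u\in Z^{(k)}$, put
$$u_\gamma=\sum_{i\in\mathcal I}\Pi(\theta_iu),\qquad\widetilde u=u-\sum_\gamma u_\gamma .$$
Lemmas 5 and 6 and the bounded overlap of the boxes give
$$|\widetilde u|_a\lesssim\bigl(1+j^{-1}\log(1/h)\bigr)|u|_a .$$
A B-spline that occurs in $u_\gamma$ is supported in the set $\mathcal S$ of that arc. Its support meets neither $\partial Q$ nor $\mathcal C\setminus\gamma$. In particular, $\widetilde u=u$ on $\partial Q$.

Consider a B-spline whose support meets $\mathcal C$. If $u$ vanishes on this support, then the coefficient of the B-spline is zero in $u$ and in every $u_\gamma$. Otherwise the support contains a point $\gamma(s)$ with $\ell(s)\ge3\Lambda^2h$. By (P3), the coefficient is then the same in $u$ and in $u_\gamma$, and it is zero for all other arcs. In both cases the coefficient in $\widetilde u$ vanishes. Thus every B-spline that occurs in $\widetilde u$ is supported in one connected component of $Q\setminus\mathcal C$.

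Recall that the cut points divide the patch boundary into one arc for each vertex. Let $O_{\mathcal V}$ be the union of the components of $Q\setminus\mathcal C$ whose images meet the arc of $\mathcal V$. We claim that these sets are pairwise disjoint.

The image of a component lies between consecutive Cartesian levels, so its diameter is at most $\sqrt3/(2m)<1/m$. Suppose that it contains points of two different arcs. Every boundary arc joining these points contains a cut point. By Assumption 4(iii), they therefore lie in one $\mathcal E'$, on opposite sides of $X_{\mathcal E}$. Then $\mathbf e_{\mathcal E}\cdot(G-X_{\mathcal E})$ changes sign on the component. This is impossible, because the zero set of this function belongs to $\mathcal C$.

Define $u_{\mathcal V}=\widetilde u$ on $O_{\mathcal V}$ and $u_{\mathcal V}=0$ elsewhere. This is a spline with $|u_{\mathcal V}|_a\le|\widetilde u|_a$. A boundary B-spline that occurs in $u$ contains no cut point in its support, so it is retained exactly if its trace is supported in the arc of $\mathcal V$. Hence $u_{\mathcal V}$ has the required interface coefficients. For the same reason, it is constant on collapsed sides and vanishes on Dirichlet sides. □

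*Proof of Theorem 1.* By Proposition 1, we only need to show $n_{\mathcal V}\le mC_0j$.

Choose a linear map $\mu\mapsto w(\mu)$ from $Y_{\mathcal V}$ to $W_{\mathcal V}$ that attains the first minimum in (5). At most $m$ patches contain $\mathcal V$. Hence the subspace
$$Y'=\{\mu\in Y_{\mathcal V}:\ w(\mu)^{(k)}\in Z^{(k)}\text{ for all these patches}\}$$
has codimension at most $mC_0j$.

For $\mu\in Y'$, apply Theorem 2 to each component of $w(\mu)$. The interface coefficients of the resulting splines form an element of $W_{\mathcal V}^0$ with jump $\mu$. Its energy is at most $\tau q_{\mathcal V}(\mu)$, with $\tau$ from (9). Thus $Y'\subset Y^0_{\mathcal V}$, and $d_{\mathcal V}\le\tau q_{\mathcal V}$ on $Y'$.

Consequently, $Y'$ meets the span of the eigenvectors of (6) with $\nu<1/\tau$ only in zero. It follows that $\dim Y^\tau_{\mathcal V}\ge\dim Y'$, and so $n_{\mathcal V}\le mC_0j$. □

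## 4 Implementation

The arcs, boxes and linear conditions of Section 3.4 occur only in the proof. The algorithm needs just the cut points, which can be fixed once on the coarse geometry. By Proposition 1, a poor choice of cut points may enlarge the coarse problem, but the bound $16\tau$ remains valid.

Suppose that all basis functions have finite energy, after those on each collapsed side have been summed. This holds for every regular mapping, however distorted, and for the singular example below. Then $Y^0_{\mathcal V}=Y_{\mathcal V}$ contains all jump vectors of the block. Let $D_{\mathcal V}$ be the matrix of $|\cdot|_S^2$ on $W^0_{\mathcal V}$. It consists of principal submatrices of the local Schur complements, assembled at $\mathcal V$. We obtain
$$d_{\mathcal V}(\mu)=\mu^T\bigl(B_{\mathcal V}D_{\mathcal V}^{-1}B_{\mathcal V}^T\bigr)^{-1}\mu,\qquad L_{\mathcal V}=D_{\mathcal V}^{-1}B_{\mathcal V}^T\bigl(B_{\mathcal V}D_{\mathcal V}^{-1}B_{\mathcal V}^T\bigr)^{-1}.$$
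Replacing $D_{\mathcal V}$ by the diagonal of the stiffness matrices would give the stiffness scaling of [5].

These matrices have dimension $O(H/h)$. Given the local Schur complements, forming them and solving (6) takes $O((H/h)^3)$ operations per vertex. This is also the order of a nested dissection factorization of one patch matrix. The vertices can be treated in parallel. The application of $\widetilde S^{-1}$ and of the Schur complements is as in [5, Section 4].

## 5 An example with one singular corner

Consider the three bilinear mappings
$$G^{(1)}=(x-y,\ xy),\qquad G^{(2)}=(x,-y),\qquad G^{(3)}=(-x,-y).$$
The first patch is the triangle with corners $(\pm1,0)$ and $(0,1)$. It rests on two unit squares, and the corner $(0,0)$ of $Q$ is mapped to the midpoint of its base. Its Jacobian determinant $x+y$ vanishes only at that corner.

We take $\Gamma_D=\partial\Omega$, patchwise constant coefficients $\alpha^{(k)}$, and uniform simple interior knots with spacing $h$. The ratio $H/h$ is then $1/h$. On patch 1, (4) becomes
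$$|v|_a^2=\alpha^{(1)}\int_Q\frac{(v_x+v_y)^2+(xv_x-yv_y)^2}{x+y}\,dx\,dy. \tag{24}$$
All splines have finite energy. Assumptions 1–4 hold with a fixed $m$, so Theorem 1 applies uniformly in the coefficients.

We compare this with the classical method, in which the scaling acts edge by edge. For $k=2,3$, let $\mathcal E_k$ be the edge shared by patches 1 and $k$, and let $\mu_k$ be the jump $w^{(1)}-w^{(k)}$ on it. An *edgewise scaling* is given by matrices $D_k$ acting on the B-spline coefficients. The trace of $P_Dw$ on $\mathcal E_k$ is $D_k\mu_k$ on patch 1 and $(D_k-I)\mu_k$ on patch $k$. Multiplicity, coefficient and stiffness scaling have diagonal $D_k$, and deluxe scaling has full $D_k$. The scaling between patches 2 and 3 plays no role, since our test functions vanish on that edge.

The value at the interior vertex is always primal. Then $\dim\ker E_D<\dim\widehat W$, so some nonzero element of $\widehat W$ is $S$-orthogonal to $\ker E_D$. Hence the smallest eigenvalue for BDDC is one, and
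$$\kappa:=\kappa(M_{BDDC}^{-1}\widehat S)=\|E_D\|_S^2 .$$
If $\widetilde W\ne\widehat W$, this equals $\|P_D\|_S^2=\lambda_{\max}(M_{sD}^{-1}F)$.

**Theorem 3.** *In this example, the following holds with a constant $c=c(p)>0$.*

*(a) Let $\alpha\equiv1$ and $D_k=\frac12I$. For any $r$ further primal variables,*
$$\kappa\ge\frac{c}{(r+1)h}.$$

*(b) Let $(\alpha^{(1)},\alpha^{(2)},\alpha^{(3)})=(h^{1/6},1,1)$. For any diagonal scaling and any $r\le ch^{-1/3}$ further primal variables,*
$$\kappa\ge c\,h^{-1/6}.$$

*(c) Let $(\alpha^{(1)},\alpha^{(2)},\alpha^{(3)})=(1,h^{-1},h)$. Let the primal variables be the vertex value, with or without the edge averages. For any edgewise scaling,*
$$\kappa\ge\frac{c\,h^{-(2p-1)/(2p+1)}}{1+\log(1/h)}.$$

*Proof.* Since $\kappa\ge1$, we may assume that $h$ is small. We begin with two estimates on patch 1.

*A lower bound for the energy.* If a spline satisfies $v_x+v_y=0$ on a row of cells, it is a polynomial in $x-y$ on each cell. By continuity, it is the same polynomial on the whole row.

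Let $N_i$ be a univariate B-spline on $\mathcal E_2$. Let $I\subset[0,\xi]$ be its support together with the next knot span, so that $N_i$ is not a polynomial on $I$. Equivalence of norms, scaling and (24) show that
$$v(\cdot,0)=c_iN_i\ \text{ on } I\quad\Longrightarrow\quad|v|^2_{a,I\times(0,h)}\gtrsim\alpha^{(1)}c_i^2/\xi. \tag{25}$$

*Functions of small energy.* Let $g$ be a fixed smooth function supported in $[-1,1]$, and let $\chi$ be as in Section 3.4. For small $\rho\ge h^{2p/(2p+1)}$ and $0\le x_0\le2\sqrt\rho$, put
$$v=g\bigl((x-y-x_0)/\rho\bigr)\,\chi(y/\sqrt\rho).$$
Both $v$ and $\Pi v$ are supported in a diagonal strip of width $O(\rho)$ and length $O(\sqrt\rho)$. On this strip,
$$x+y\lesssim\sqrt\rho,\qquad|\nabla v|\lesssim\rho^{-1},\qquad|\nabla(v-\Pi v)|\lesssim h^p\rho^{-p-1}\le\rho^{-1/2}.$$
Moreover, $v_x+v_y=O(\rho^{-1/2})$, and this derivative vanishes unless $y\approx\sqrt\rho$. Hence (24) gives
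$$\frac{|\Pi v|_a^2}{\alpha^{(1)}}\lesssim1+\frac1\rho\int_{\rm strip}\frac{dx\,dy}{x+y}\lesssim\begin{cases}1&\text{if } x_0\ge\sqrt\rho,\\1+\log(1/h)&\text{if } x_0=0.\end{cases} \tag{26}$$

(a) Choose $r+1$ B-splines on $\mathcal E_2$ that vanish at its end points and have disjoint intervals $I\subset[0,C(r+1)h]$. If they do not fit on the edge, the claim is trivial.

Let $w^{(2)}$ have the trace $\sum c_iN_i$ on $\mathcal E_2$, and let all other interface coefficients of $w$ vanish. For some nonzero vector $(c_i)$, the $r$ constraints hold, so that $w\in\widetilde W$. Extension by zero coefficients gives $|w|_S^2\lesssim\sum c_i^2$. By (25), $|P_Dw|_S^2\gtrsim((r+1)h)^{-1}\sum c_i^2$.

(b) Put $\rho=h^{2/3}$. Place $\approx h^{-1/3}$ disjoint intervals of length $8\rho$ in $[\sqrt\rho,2\sqrt\rho]$, with midpoints $x_\nu$. An interval is of the first kind if some B-spline supported in $[x_\nu-\rho,x_\nu+\rho]$ has weight $(D_2)_{ii}\ge\frac12$. Otherwise it is of the second kind. For small $c$, more than $r$ intervals are of the same kind.

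If these are of the first kind, argue as in (a) with one such B-spline from each interval. Then (25) gives $\kappa\gtrsim\alpha^{(1)}/\sqrt\rho=h^{-1/6}$.

If they are of the second kind, take $g=1$ on $[-\frac12,\frac12]$, and let $v_\nu$ be the function above with $x_0=x_\nu$. Let $w^{(1)}$ have the trace of $\sum c_\nu\Pi v_\nu$, and put $w^{(2)}=w^{(3)}=0$. Choose $(c_\nu)\ne0$ with $w\in\widetilde W$. The strips are disjoint, so (26) gives $|w|_S^2\lesssim h^{1/6}\sum c_\nu^2$.

On patch 2, the trace of $P_Dw$ has modulus at least $|c_\nu|/2$ for $|x-x_\nu|\le\rho/4$. It vanishes for $3\rho\le|x-x_\nu|\le4\rho$. The trace and Poincaré inequalities on squares of side $8\rho$ give $|P_Dw|_S^2\gtrsim\sum c_\nu^2$. Again $\kappa\gtrsim h^{-1/6}$.

(c) Take $\rho=h^{2p/(2p+1)}$, $x_0=0$, and $g(t)=t$ near zero. Then $\Pi v=(x-y)/\rho$ on the corner cell. We make both edge averages vanish by subtracting bounded multiples of the projections of two fixed smooth bumps, located at the midpoints of $\mathcal E_2$ and $\mathcal E_3$. The resulting spline has bounded coefficients. By (26), its energy is at most $C\mathcal L$, where $\mathcal L=1+\log(1/h)$. Its traces $\mu_2$ and $\mu_3$ vanish at the vertex, and $\mu_2'(0)=1/\rho$.

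Let $w$ have these traces on patch 1 and vanish on the other patches. Let $w'$ have the trace $-\mu_3$ on $\mathcal E_3$ in patch 3, and no other nonzero interface coefficients. Both tuples lie in $\widetilde W$, with jumps $(\mu_2,\mu_3)$ and $(0,\mu_3)$. Their energies satisfy
$$|w|_S^2\lesssim\mathcal L,\qquad|w'|_S^2\lesssim\alpha^{(3)}/h=1 .$$

Let $\zeta$ be a spline with trace $\zeta_k$ on $\mathcal E_k$. The inverse inequality on the corner cell gives
$$|\zeta_2'(0)+\zeta_3'(0)|^2\lesssim h^{-1}|\zeta|_a^2\ \text{ on patch 1},\qquad|\zeta_2'(0)|^2\lesssim h^{-1}|\zeta|_a^2\ \text{ on patch 2}.$$
The first inequality uses (24), and the second uses $\alpha^{(2)}=1/h$.

Put $b_k=(D_k\mu_k)'(0)$. We apply these inequalities to $P_Dw$ on patches 1 and 2, and to $P_Dw'$ on patch 1. This gives
$$|b_2+b_3|^2+|b_2-\rho^{-1}|^2+|b_3|^2\lesssim\kappa\mathcal L/h .$$
The left-hand side is at least $\rho^{-2}/3$. Hence $\kappa\gtrsim h\rho^{-2}/\mathcal L$, which is the claim. □

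## 6 Conclusions

One singular corner can destroy the polylogarithmic bound for the classical IETI-DP method. With scaling blocks centred at the vertices and a bounded number of adaptive primal variables per edge, the bound holds for all planar and surface geometries that satisfy Assumptions 1–4. It is uniform in the distortion of the mappings and in the size of the coefficient jumps, including jumps that the mesh does not resolve.

We have not tracked the dependence of the constants on $p$ and $m$. We assume exact integration and report no numerical experiments. We also leave open whether edgewise deluxe scaling with adaptive primal variables satisfies Theorem 1 on patches without cusps.

The restriction to two parametric dimensions is essential for the cutting argument. For $G(x,y,z)=(x-y,y^3,z)$, finite energy forces $u_x+u_y=0$ on the face $y=0$. For splines of maximal smoothness, the trace on this face is then a polynomial in $x$ for each $z$. It can be cut across a line $x=\text{const}$ only if it vanishes, which takes at least of the order of $H/h$ conditions.

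## References

1. T. J. R. Hughes, J. A. Cottrell, Y. Bazilevs. Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement. *Comput. Methods Appl. Mech. Engrg.* 194, 2005.
2. S. K. Kleiss, C. Pechstein, B. Jüttler, S. Tomar. IETI – Isogeometric Tearing and Interconnecting. *Comput. Methods Appl. Mech. Engrg.* 247–248, 2012.
3. J. Mandel, C. R. Dohrmann, R. Tezaur. An algebraic theory for primal and dual substructuring methods by constraints. *Appl. Numer. Math.* 54, 2005.
4. L. Beirão da Veiga, D. Cho, L. F. Pavarino, S. Scacchi. BDDC preconditioners for isogeometric analysis. *Math. Models Methods Appl. Sci.* 23, 2013.
5. C. Hofer, U. Langer. Dual-primal isogeometric tearing and interconnecting solvers for large-scale systems of multipatch continuous Galerkin IgA equations. arXiv:1511.07183.
6. R. Schneckenleitner, S. Takacs. Condition number bounds for IETI-DP methods that are explicit in h and p. arXiv:1912.07909.
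7. C. Hofer. Analysis of discontinuous Galerkin dual-primal isogeometric tearing and interconnecting methods. arXiv:1611.10044.
8. S. Takacs, S. Tyoler. Dual-primal isogeometric tearing and interconnecting solvers for adaptively refined multi-patch configurations. arXiv:2510.08148.
9. T. Takacs, B. Jüttler. Existence of stiffness matrix integrals for singularly parameterized domains in isogeometric analysis. *Comput. Methods Appl. Mech. Engrg.* 200, 2011.
10. T. Jonsson, M. G. Larson, K. Larsson. Robust trimmed multipatch IGA with singular maps. arXiv:2501.08749.
11. J. Mandel, B. Sousedík. Adaptive selection of face coarse degrees of freedom in the BDDC and the FETI-DP iterative substructuring methods. *Comput. Methods Appl. Mech. Engrg.* 196, 2007.
12. C. Pechstein, C. R. Dohrmann. A unified framework for adaptive BDDC. *Electron. Trans. Numer. Anal.* 46, 2017.
13. L. Beirão da Veiga, L. F. Pavarino, S. Scacchi, O. B. Widlund, S. Zampini. Adaptive selection of primal constraints for isogeometric BDDC deluxe preconditioners. *SIAM J. Sci. Comput.* 39, 2017.
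14. J. Galvis, Y. Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. *Multiscale Model. Simul.* 8, 2010.
15. S. Badia, F. Verdugo. Robust and scalable domain decomposition solvers for unfitted finite element methods. arXiv:1703.06323.
16. C. R. Dohrmann, O. B. Widlund. Some recent tools and a BDDC algorithm for 3D problems in H(curl). In *Domain Decomposition Methods in Science and Engineering XX*, Springer, 2013.
17. L. Beirão da Veiga, L. F. Pavarino, S. Scacchi, O. B. Widlund, S. Zampini. Isogeometric BDDC preconditioners with deluxe scaling. *SIAM J. Sci. Comput.* 36, 2014.
18. A. Klawonn, O. B. Widlund. FETI and Neumann–Neumann iterative substructuring methods: connections and new results. *Comm. Pure Appl. Math.* 54, 2001.
19. B. F. Smith. An optimal domain decomposition preconditioner for the finite element solution of linear elasticity problems. *SIAM J. Sci. Stat. Comput.* 13, 1992.
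20. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
21. I. Babuška, M. Suri. On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* 29, 1992.
22. L. L. Schumaker. *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press, 2007.
23. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
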